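\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Sharp Limits of Pseudo-Memory Curvature Recovery\\ for Nonquadratic Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-memory gradient methods replace $m$ stored gradients by inner products of consecutive gradients. For quadratic objectives nothing is lost. We determine what is lost for smooth objectives when the steps are short. Take $m$ steps with a common small step-size $\alpha$, and pair each gradient only with itself and its $s\ge1$ predecessors. Consider objectives in dimension $2\le n\le m$ with separated Hessian eigenvalues, gradient components of order one, and higher derivatives bounded by $\eps$. The least worst-case error with which any rule can recover the eigenvalues from these inner products has order $\min\{1,\eps\alpha^{-2d}\}$, where $d=\max\{0,2n-1-m-s\}$. Thus pseudo-memory, the case $s=1$, gives an $O(\eps)$ error uniformly in $\alpha$ exactly when $n\le\lfloor m/2\rfloor+1$. A reweighted pencil attains the optimal error, and adaptive step-sizes of comparable size do not raise the threshold. Under a determinant condition, we also show that $\lfloor m/2\rfloor$ of the $m$ standard pseudo-memory Ritz values diverge as $\alpha\to0$. Finally, we give a function of two variables with condition number $5/3$ on which the RASG-LMSD method of Zhou, Gu and Yuan, run in exact arithmetic with a small tolerance and no step-size floor, converges to a nonstationary point from an open set of initial points.
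\end{abstract}

\section{Introduction}

\subsection{Motivation and problem setting}

Spectral gradient methods extract curvature information from gradients that have already been computed. On large problems, their storage cost is set by the number of past gradients they keep. It is therefore useful to know how many of these vectors can be replaced by scalars.

For a smooth function $f$ on $\R^n$, consider the iteration
\[
 x^{k+1}=x^k-\alpha_kg^k,\qquad g^k=\nabla f(x^k),\qquad \alpha_k>0,
\]
and put $p_k(\lambda)=\prod_{j<k}(1-\alpha_j\lambda)$. The conditions
\begin{equation}\label{eq:L}
 \cL[p_k^2]=\|g^k\|^2\quad(0\le k\le m),\qquad
 \cL[p_kp_{k+1}]=(g^k)^\top g^{k+1}\quad(0\le k<m)
\end{equation}
involve one polynomial of each degree $0,\dots,2m$. They define a unique linear functional $\cL$ on polynomials of degree at most $2m$, which we call the \emph{pseudo-memory functional}. Only two gradients are needed at any time to compute it. Set
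\[
 h_j=\cL[\lambda^j],\qquad H_r=[h_{i+j+r}]_{i,j=0}^{m-1}\quad(r=0,1,2).
\]
The eigenvalues of the pencil $H_1-\theta H_0$ are the \emph{long nodes}, and those of $H_2-\theta H_1$ are the \emph{short nodes}. If $f$ is quadratic with Hessian $A$, then $h_j=(g^0)^\top A^jg^0$. When the history has full rank, the long nodes are then the same $m$ Ritz values that the stored history would give.

Zhou, Gu and Yuan~\cite{zgy} build their rebound-aware spectral gradient method (RASG) on this identity. They prove $R$-linear convergence for strictly convex quadratics and apply the same formulas, as a heuristic, to general convex functions. Their concluding section leaves open how the resulting model is related to the local curvature.

We study this question for steps that are short relative to the eigenvalues present in the gradient. This situation arises at the end of a high-frequency phase: the step-size is still the reciprocal of a large eigenvalue, while the remaining gradient lies in low-frequency directions. Section~\ref{sec:stall} shows that RASG can also enter this regime by itself on a well-conditioned problem.

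\subsection{Pseudo-memory models and related work}

\noindent\textit{Quadratic objectives.}
Fletcher's limited-memory steepest-descent method (LMSD)~\cite{fletcher} extends the Barzilai--Borwein (BB) method~\cite{bb} from one Rayleigh quotient to $m$ Ritz values. The pseudo-memory form used in~\cite{zgy} follows Gu and Du~\cite{gudu}. Golub and Kent~\cite{golubkent} had earlier estimated eigenvalues from inner products of the residuals of a linear iteration. Linear convergence of LMSD is proved in~\cite{curtisguo,yangyuan}, and Gu~\cite{gu} obtains superlinear rates for cyclic variants. These convergence results assume a fixed Hessian, in which case pseudo-memory and stored history give the same Ritz values.

\medskip
\noindent\textit{General objectives.}
When the Hessian varies, several secant equations usually have no common symmetric solution~\cite{schnabel}. Versions of LMSD for this setting appear in~\cite{fletcher,curtisguo2,ferrandi}, and they work with a stored history. Burdakov, Dai and Huang~\cite{burdakov} give a strongly convex function on which BB without a line search cycles. A line search removes that failure. The failure found here comes from steps that are too short, and the line search accepts all of them.

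\medskip
\noindent\textit{Sensitivity of moment recovery.}
The conditioning of Gaussian rules computed from moments is a classical subject~\cite{gautschi}. Batenkov, Goldman and Yomdin~\cite{bgy} find optimal recovery rates for nearly colliding nodes under arbitrary bounded noise. We borrow from this literature the comparison of two $n$-point measures that share $2n-1$ moments. Arbitrary noise is not the right model here, because the errors must come from one smooth function along its own gradient trajectory. This restriction determines both our exponent and its dependence on storage.

\medskip
Two questions remain after this work:
\begin{enumerate}
\item How much curvature information can any rule extract from pseudo-memory data when $f$ is close to a quadratic?
\item What does the standard model compute in that case, and does the quadratic convergence theorem survive?
\end{enumerate}

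\subsection{Contributions}

All results are in exact arithmetic.

\begin{enumerate}
\item \textit{The optimal trade-off between storage and window length.}
For equal short steps and the nondegenerate class of Definition~\ref{def:class}, we determine the optimal error in recovering $n\le m$ eigenvalues from inner products of gradients at most $s$ steps apart. It is $O(\eps)$ uniformly in $\alpha$ if and only if $m+s\ge2n-1$. Each unit by which this inequality fails costs a factor $\alpha^{-2}$, until the error is of order one. The lower bound covers every estimator, and for $s=1$ an explicit pencil attains it. The threshold cannot be improved by deterministic adaptive step-sizes of comparable size.

\item \textit{The short-step limit of the pseudo-memory model.}
For equal steps, $\cL$ splits into a part determined by the gradient flow and a part located near $\lambda=2/\alpha$. The second part is generated by the third derivative of $f$. If two Hankel determinants are nonzero, exactly $\lfloor m/2\rfloor$ long nodes diverge as $\alpha\to0$. This condition holds arbitrarily close to the minimizer of a test problem used in~\cite{zgy}.

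\item \textit{A counterexample to convergence beyond quadratics.}
On $f(u,v)=2u^2-\cos u+\frac32v^2$, RASG-LMSD with memory two and a sufficiently small tolerance converges to a nonstationary point from an open set of initial points. With a step-size floor $\alpha_{\min}$, it needs more than $1/(10\alpha_{\min})$ iterations.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:recovery} gives the lower bound and the matching construction. Section~\ref{sec:ghost} describes the nodes of the standard model. Section~\ref{sec:stall} presents the counterexample, and Section~\ref{sec:conclusion} discusses the scope of the results. The appendices contain all proofs.

\section{Curvature Recovery from Banded Inner Products}\label{sec:recovery}

We begin with the first question. Pseudo-memory and stored history are the two ends of a family of data sets, indexed by the number of retained gradients. We treat the whole family at once.

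\subsection{Function class and available data}

Fix integers $n,m\ge2$ and $\ell\ge m+1$. Fix disjoint compact intervals $I_1<\dots<I_n$ in $(0,\infty)$ and a compact interval $W\subset(0,\infty)$, all of positive length. The initial point is $x^0=0$.

\begin{definition}[Nearly quadratic class $\cF_\eps$]\label{def:class}
For $0<\eps\le1$, the class $\cF_\eps$ consists of the $C^\ell$ functions on the closed unit ball of $\R^n$ with the following properties:
\begin{enumerate}
\item the $i$-th eigenvalue $\lambda_i$ of $A=\nabla^2f(0)$ lies in $I_i$;
\item the squared component of $g^0$ along each unit eigenvector of $A$ lies in $W$;
\item $\|D^jf\|\le\eps$ on the ball for $3\le j\le\ell$.
\end{enumerate}
\end{definition}

For small $\eps$ these functions are strongly convex on the ball. In this section, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the fixed data above. The step-size $\alpha$ is always below a sufficiently small constant of the same kind.

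\begin{definition}[Band and recovery error]
For $1\le s\le m$, the \emph{$s$-band} of a trajectory is the list of products $(g^i)^\top g^j$ with $0\le i,j\le m$ and $|i-j|\le s$. An \emph{estimator} is any map $\hat\lambda$ from $s$-bands to $\R^n$. It may depend on $\alpha$ and $\eps$ and need not be continuous. For $m$ steps with step-size $\alpha$, define
\[
 \mathcal E(\alpha,\eps)=\inf_{\hat\lambda}\ \sup_{f\in\cF_\eps}\ \max_i|\hat\lambda_i-\lambda_i|.
\]
\end{definition}

The $s$-band can be computed while retaining $s$ past gradients. Pseudo-memory is the case $s=1$, and a stored history gives $s=m$. For a quadratic in the class with $n\le m$, the $1$-band already determines all the eigenvalues.

\begin{remark}[Meaning of the parameters]
Let $f$ be a fixed smooth function and let $\gamma=\|\nabla f(x^0)\|$ be small. The function $\gamma^{-2}f(x^0+\gamma x)$ has the same initial Hessian, a unit initial gradient, and higher derivatives of size $O(\gamma)$. Its trajectory is a rescaling of the original one. Thus $\eps$ plays the role of the gradient norm near a minimizer.

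Now append a coordinate with a large curvature $\kappa$ and zero gradient component. The band is unchanged, and the step-sizes that do not amplify this coordinate are at most $2/\kappa$. Thus $\alpha$ plays the role of an inverse condition number.
\end{remark}

\subsection{A normal form for the band}

Put $\delta=\alpha/2$, and let $E$ denote the shift $g^k\mapsto g^{k+1}$. Define the centered differences
\[
 z_j=\Bigl(\frac{1-E}{\alpha}\Bigr)^j\Bigl(\frac{1+E}{2}\Bigr)^{m-j}g^0,\qquad 0\le j\le m.
\]
Let $\cB$ be the linear functional on polynomials in two variables given by $\cB[\xi^i\xi'^j]=z_i^\top z_j$. For $0\le l\le s$ and $0\le i\le m-l$, set
\[
 Y_{l,i}=\cB\bigl[P^l\,\Sigma^i\,(1+\delta^2P)^{m-l-i}\bigr],
 \qquad P=\xi\xi',\quad \Sigma=\frac{\xi+\xi'}2 .
\]
We compare these numbers with the weighted moments
\begin{equation}\label{eq:nu}
 \nu_j=(g^0)^\top A^j(I-\delta A)^{2m-j}g^0,\qquad 0\le j\le 2m.
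\end{equation}

\begin{lemma}[Normal form]\label{lem:normal}
The $s$-band and the vector $Y=(Y_{l,i})$ are linear functions of each other. For $f\in\cF_\eps$,
\begin{equation}\label{eq:normal}
 Y_{l,i}=\sum_{r=0}^{m-l-i}\binom{m-l-i}{r}\delta^{2r}\nu_{2l+i+2r}+O(\eps).
\end{equation}
For a quadratic in any dimension, the remainder is zero.
\end{lemma}

The next lemma shows that the remainder in \eqref{eq:normal} can point in any direction. For $b\in\R^{n\times(m+1)}$, let $f_b$ be a separable polynomial with
\[
 \partial_rf_b(x)=\sum_{j=0}^m b_{rj}x_r^j,\qquad 1\le r\le n,
\]
and write $Y(b)$ for its data. Fix $\bar b$ such that $f_{\bar b}$ is quadratic, $\bar b_{r1}$ is interior to $I_r$, and $\bar b_{r0}^2$ is interior to $W$.

\begin{lemma}[Realization of perturbed data]\label{lem:realize}
Let $s<n$. If $\|b-\bar b\|\le c$ and $\|y-Y(b)\|\le c$, then there is $b'$ with
\[
 Y(b')=y,\qquad \|b'-b\|\le C\|y-Y(b)\|.
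\]
\end{lemma}

\subsection{The optimal recovery error}

Only the moments $\nu_0,\dots,\nu_{m+s}$ occur in \eqref{eq:normal} without a positive power of $\delta$. An $n$-point measure needs the moments up to order $2n-1$. This suggests measuring the shortfall by
\[
 d=\max\{0,\ 2n-1-m-s\}.
\]

\begin{theorem}[Optimal recovery error]\label{thm:main}
Let $2\le n\le m$ and $1\le s\le m$. For all sufficiently small $\alpha$ and all $0<\eps\le1$,
\[
 c\min\{1,\eps\alpha^{-2d}\}\ \le\ \mathcal E(\alpha,\eps)\ \le\ C\min\{1,\eps\alpha^{-2d}\}.
\]
\end{theorem}

Appendix~\ref{app:recovery} proves the theorem and the two lemmas. Call recovery \emph{stable} if $\mathcal E(\alpha,\eps)\le C\eps$ uniformly in $\alpha$. It is stable exactly when $m+s\ge2n-1$. Otherwise, for each fixed $\eps>0$, the error is of order one once $\alpha$ is small. This holds however large the smoothness index $\ell$ is. Table~\ref{tab} lists the consequences. In particular, one gradient can be dropped from a stored history without losing stable recovery of $m$ eigenvalues, and a second cannot.

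\begin{table}[ht]
\centering
\caption{Recovery from $m$ equal short steps.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Past gradients retained & Largest stable $n$ & Optimal error for $n=m$\\
\midrule
$s=1$ (pseudo-memory) & $\lfloor m/2\rfloor+1$ & $\min\{1,\eps\alpha^{-(2m-4)}\}$\\
$1\le s\le m-1$ & $\lfloor(m+s+1)/2\rfloor$ & $\min\{1,\eps\alpha^{-2(m-1-s)}\}$\\
$s=m$ (stored history) & $m$ & $\eps$\\
\bottomrule
\end{tabular}
\end{table}

For pseudo-memory, the optimal estimator has a simple form.

\begin{proposition}[An optimal pseudo-memory pencil]\label{prop:pencil}
In Theorem~\ref{thm:main}, let $s=1$ and $\eps\alpha^{-2d}\le c$. Put
\[
 q(\lambda)=(1-\alpha\lambda/2)^{2m-2n+1}.
\]
For every $f\in\cF_\eps$, the roots of
$\det\bigl[\cL[(\lambda-\theta)\,q(\lambda)\lambda^{i+j}]\bigr]_{i,j=0}^{n-1}=0$
are real. In increasing order they satisfy $|\theta_i-\lambda_i|\le C\eps\alpha^{-2d}$.
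\end{proposition}

In the terminology of~\cite{zgy}, this pencil has a rank-one symbol with weight $q$. A window of $2n-2$ equal steps therefore gives stable recovery of $n$ eigenvalues with no additional stored vector.

\subsection{Variable step-sizes}

One might try to avoid the lower bound by varying the step-sizes within the window. As long as they remain comparable, this does not move the threshold.

\begin{theorem}[Adaptive step-sizes of comparable size]\label{thm:variable}
Let $2\le n\le m$, $1\le s\le m$ and $d\ge1$, and fix $c_0\in(0,1]$. Suppose that each $\alpha_k\in[c_0\alpha,\alpha]$ is chosen deterministically from the band entries that involve only $g^0,\dots,g^k$. For all sufficiently small $\alpha$, every estimator has worst-case error at least $c\min\{1,\eps\alpha^{-d}\}$ on $\cF_\eps$. Here the constants also depend on $c_0$.
\end{theorem}

Appendix~\ref{app:variable} contains the proof. We do not claim that the exponent $d$ in this theorem is optimal.

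\section{Spurious Nodes of the Pseudo-Memory Model}\label{sec:ghost}

Section~\ref{sec:recovery} limits what any estimator can do. We next determine what the long nodes actually do. Let $f$ be $C^\infty$ near $x^0$, in any dimension, and let all step-sizes equal $\alpha$.

\subsection{Splitting of the functional}

Let $x(t)$ solve $\dot x=-\nabla f(x)$ with $x(0)=x^0$, and put $g(t)=\nabla f(x(t))$. Define
\[
 \Phi(t)=\|g(t)\|^2,\qquad \Psi(t)=-\tfrac18D^3f(x(t))[g(t),g(t),g(t)],
\]
and set $\phi_j=(-\frac12)^j\Phi^{(j)}(0)$ and $\psi_j=(-\frac12)^j\Psi^{(j)}(0)$. For a quadratic, $\phi_j=(g^0)^\top A^jg^0$ and $\psi_j=0$.

\begin{proposition}[Reflected component]\label{prop:split}
There are linear functionals $\cL_+$ and $\cL_-$, depending on $\alpha$, such that
\begin{equation}\label{eq:split}
 \cL[q]=\cL_+[q(\lambda)]+\alpha^2\cL_-[q(2/\alpha-\lambda)],\qquad \deg q\le2m.
\end{equation}
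As $\alpha\to0$, they satisfy $\cL_+[\lambda^j]\to\phi_j$ and $\cL_-[\lambda^j]\to\psi_j$ for $0\le j\le2m$.
\end{proposition}

The second term arises because norms and cross products sample two slightly different smooth functions. Interleaving them creates an alternating sequence, much like the parasitic term in Gragg's expansion of the midpoint rule~\cite{gragg}. The model reads this alternation as a multiplier $1-\alpha\lambda\approx-1$. The reflected term has mass of order $\alpha^2$, but its contribution to $h_j$ has order $\alpha^{2-j}$ when $\psi_0\ne0$. The weight in Proposition~\ref{prop:pencil} vanishes exactly at $2/\alpha$.

\subsection{Divergence of half of the nodes}

Write $\mathcal D_a(\phi)=\det[\phi_{i+j}]_{i,j=0}^{a-1}$ with $\mathcal D_0=1$, and similarly for $\psi$. Put
\[
 \pi_a(\theta)=\det[\theta\phi_{i+j}-\phi_{i+j+1}]_{i,j=0}^{a-1}.
\]
Nodes are counted with multiplicity, including complex and infinite ones.

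\begin{theorem}[Short-step limit of the long nodes]\label{thm:ghost}
Let $m\ge2$, $p=\lceil m/2\rceil$ and $r=\lfloor m/2\rfloor$. Assume that $\mathcal D_p(\phi)\ne0$ and $\mathcal D_r(\psi)\ne0$. Then the pencil $H_1-\theta H_0$ is regular for small $\alpha$, and the following hold as $\alpha\to0$.
\begin{enumerate}
\item Exactly $p$ long nodes remain bounded. They converge to the zeros of $\pi_p$.
\item The other $r$ nodes satisfy $|\theta|\ge c/\alpha$ for some $c>0$ independent of $\alpha$. At least $\lfloor(m-1)/2\rfloor$ of them satisfy $\alpha\theta\to2$.
\item If $\mathcal D_a(\phi)>0$ for $a\le r+1$ and $\mathcal D_b(\psi)>0$ for $b\le r$, then for small $\alpha$ we have $H_0\succ0$, and the $r$ divergent nodes are real and positive.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:ghost}. Under the hypotheses of the third part, the divergent nodes pass the exact test $H_0\succ0$ and the lower admissibility threshold of~\cite{zgy}.

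\begin{example}[Weighted exponential function]
The first convex test problem in~\cite{zgy} is
\[
 f(x)=\sum_{i=1}^nw_i(e^{x_i}-x_i-1),\qquad w_i=i/10.
\]
Let $n\ge m$ and $x^0=-\gamma(1,\dots,1)^\top$ with $\gamma>0$. Then $g_i(t)=-\gamma w_ie^{-w_it}+O(\gamma^2)$, smoothly in $t$. Hence
\[
 \phi_j=\gamma^2\sum_iw_i^{2+j}+O(\gamma^3),\qquad
 \psi_j=\frac{\gamma^3}{8}\sum_iw_i^4\Bigl(\frac{3w_i}{2}\Bigr)^j+O(\gamma^4).
\]
Both leading terms are moments of positive measures with $n$ distinct atoms. All hypotheses of Theorem~\ref{thm:ghost} therefore hold for every sufficiently small $\gamma$.
\end{example}

\section{Failure of Convergence Beyond Quadratics}\label{sec:stall}

A short step can create a large spurious node, and selecting that node gives a still shorter step. We show that this feedback can stop the iteration.

\subsection{The RASG-LMSD rule}

We use Algorithms 1 and 2 of~\cite{zgy}, with $\nabla f$ in place of the affine gradient. The memory is $m=2$, and the parameters are those recommended there for RASG-LMSD. The first two step-sizes equal $\|g^0\|^2/((g^0)^\top\nabla^2f(x^0)g^0)$. The run stops when $\|g^k\|\le\mathrm{tol}$.

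At a refresh index $k$, the rule forms $\cL$ from $g^{k-2},g^{k-1},g^k$. If $H_0\not\succ0$, it takes a BB step; we take this test to be exact. Otherwise it computes the long nodes $\theta_1\le\theta_2$, the short nodes $\theta_1'\le\theta_2'$, and the weights $t_i$ with $h_j=t_1\theta_1^j+t_2\theta_2^j$ for $j\le3$. It then sets
\[
 \hat t_i=t_i(1-\alpha_{k-2}\theta_i)^2,\qquad
 \eta_i=\theta_i^2\hat t_i,\qquad
 \rho_i=|\theta_i'-\theta_i|/\theta_i.
\]
Node $i$ is \emph{admissible} if $\theta_i\ge\frac{1+\gamma}{2}h_1/h_0$, where $\gamma\in(0,1]$ is a parameter. An admissible node belongs to the \emph{continuation set} if
\begin{equation}\label{eq:cont}
 0<\rho_i<1,\qquad \rho_i^6\hat t_i\le\tau_i<\hat t_i.
\end{equation}
We need only one property of the settlement threshold $\tau_i$, namely $\tau_i\le\mathrm{tol}^2$.

If the continuation set is nonempty, the rule selects its member with the largest score $\eta_i$ and uses the step-size $1/\theta_i$ between one and three times. Otherwise it uses the admissible node with the largest score once. A refresh follows.

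\subsection{A two-dimensional counterexample}

Let
\begin{equation}\label{eq:example}
 f(u,v)=2u^2-\cos u+\tfrac32v^2.
\end{equation}
The minimizer is the origin, and all Hessian eigenvalues lie in $[3,5]$. Any step with $1/\alpha\in[3,5]$ multiplies the gradient norm by at most $2/3$. In particular, every BB step does so.

\begin{theorem}[Convergence to a nonstationary point]\label{thm:stall}
There is $\zeta>0$ with the following property. Apply the rule above to \eqref{eq:example}, with
\[
 |u^0-2\pi|<\zeta,\qquad 0<|v^0|<\zeta,\qquad 0<\mathrm{tol}<\zeta.
\]
Then $\sum_k\alpha_k<\infty$, the iterates converge, and $\|g^k\|\ge1/10$ for all $k$.

If every proposed step-size $\alpha$ is instead replaced by $\max\{\alpha,\alpha_{\min}\}$, then $\|g^k\|\ge1/10$ for all $k\le1/(10\alpha_{\min})$. Both conclusions remain valid when the nonmonotone line search of~\cite{gll} is added, with decrease parameter $10^{-4}$.
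\end{theorem}

The proof is in Appendix~\ref{app:stall}.

\begin{remark}[The missing safeguard]
The proof of $R$-linear convergence in~\cite{zgy} uses two bounds on the selected node. The lower bound is enforced by the admissibility test. The upper bound, by the largest Hessian eigenvalue, is automatic for quadratics. It is this upper bound that fails in Theorem~\ref{thm:stall}. The theorem concerns the printed algorithm in exact arithmetic, and makes no claim about its floating-point implementation or about RASG-KT.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For short steps, the equivalence between pseudo-memory and a stored history does not survive small smooth perturbations of a quadratic. On the class studied here, $m$ equal steps with $s$ retained gradients stably determine $\lfloor(m+s+1)/2\rfloor$ eigenvalues and no more. The loss can be repaired without extra vectors by roughly doubling the window and weighting the pencil at $2/\alpha$. Without such a change, about half of the standard nodes can be spurious, and selecting them can prevent convergence.

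Our constants depend on $n$ and $m$. The lower bounds concern estimators that see only the band, so they do not cover the use of function values or of individual gradient coordinates. The optimal exponent for unequal steps, and the case of step-sizes on widely different scales, remain open.

\appendix

\section{Proofs for Section~\ref{sec:recovery}}\label{app:recovery}

\subsection{Proof of Lemma~\ref{lem:normal}}

\begin{proof}
We have $\frac{1+E}2-\delta\frac{1-E}\alpha=E$ and $\frac{1+E}2+\delta\frac{1-E}\alpha=1$. Hence the linear map $\xi^j\mapsto z_j$ sends $(1-\delta\xi)^k(1+\delta\xi)^{m-k}$ to $g^k$. Put
\begin{align*}
 M&=(1-\delta\xi)(1-\delta\xi'),& N&=(1+\delta\xi)(1+\delta\xi'),\\
 U&=(1-\delta\xi)(1+\delta\xi'),& V&=(1+\delta\xi)(1-\delta\xi').
\end{align*}
Since $\cB$ is symmetric in its two variables,
\[
 (g^k)^\top g^{k+l}=\tfrac12\cB\bigl[M^kN^{m-k-l}(U^l+V^l)\bigr].
\]
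Consider the span of the polynomials in brackets over $l\le s$ and $k\le m-l$. Because $UV=MN$, replacing $U^l+V^l$ by $(U+V)^l$ is a triangular change of generators. Because $U+V=M+N-4\delta^2P$, so is replacing $(U+V)^l$ by $P^l$. Finally, $M$ and $N$ have the same span as $\Sigma$ and $1+\delta^2P$. The span is therefore that of the polynomials defining $Y$. This proves the first assertion.

For the second assertion, define
\begin{equation}\label{eq:T}
 (T_\alpha F)(x)=\frac{F(x)-F(x-\alpha\nabla f(x))}{\alpha}
 =\int_0^1DF\bigl(x-t\alpha\nabla f(x)\bigr)\nabla f(x)\,dt.
\end{equation}
The integral also defines $T_0$. The forward differences and their relation to $z_j$ are
\begin{equation}\label{eq:y}
 y_j:=\Bigl(\frac{1-E}\alpha\Bigr)^jg^0=(T_\alpha^j\nabla f)(x^0),\qquad
 z_j=\sum_{i=0}^{m-j}\binom{m-j}{i}(-\delta)^iy_{j+i}.
\end{equation}

Let $B_j$ be the closed ball of radius $1-j/(m+1)$. For $j<m$ and small $\alpha$, formula \eqref{eq:T} shows that $T_\alpha$ maps $C^{m-j}(B_j)$ to $C^{m-j-1}(B_{j+1})$ with norm $O(1)$. Put
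\[
 R_j(x)=(T_\alpha^j\nabla f)(x)-A^j(Ax+g^0).
\]
Then $\|R_0\|_{C^m(B_0)}=O(\eps)$ and $R_{j+1}=A^{j+1}R_0+T_\alpha R_j$. By induction, $\|R_j\|_{C^{m-j}(B_j)}=O(\eps)$. Thus $y_j=A^jg^0+O(\eps)$, and \eqref{eq:y} gives
\[
 z_j=A^j(I-\delta A)^{m-j}g^0+O(\eps),\qquad z_i^\top z_j=\nu_{i+j}+O(\eps).
\]
Substituting this into the definition of $Y_{l,i}$ gives \eqref{eq:normal}. For a quadratic every $R_j$ vanishes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize}}

\begin{proof}
By \eqref{eq:T} and \eqref{eq:y}, $Y(b)$ is a polynomial in $(b,\alpha)$. It suffices to show that its derivative in $b$ is surjective at $(\bar b,0)$. The lemma then follows from the inverse function theorem with parameters, applied on a complement of the kernel. Set $\alpha=0$, so that $z_j=y_j$.

In coordinate $r$, the operator $T_0$ is $F\mapsto F'\,\partial_rf_b$. Therefore
\[
 (y_j)_r=j!\,b_{r0}^{\,j}\,b_{rj}+\text{a polynomial in }b_{r0},\dots,b_{r,j-1}.
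\]
Since $\bar b_{r0}\ne0$, the map $b\mapsto(y_0,\dots,y_m)$ has an invertible derivative at $\bar b$.

It remains to show that $(y_0,\dots,y_m)\mapsto Y$ has a surjective derivative at $y_j=A^jg^0$. Suppose that a linear combination of the $Y_{l,i}$ has zero derivative there. This combination is $\cB[Q]$ with $Q=\tilde Q(P,\Sigma)$, where $\tilde Q$ has degree at most $s$ in $P$. Write $Q=\sum_j\xi^jq_j(\xi')$. By symmetry, the gradient of $\cB[Q]$ with respect to $y_j$ is $2q_j(A)g^0$. No component of $g^0$ is zero, so $q_j(\lambda_r)=0$ for all $j$ and $r$. Hence $Q(\xi,\lambda_r)\equiv0$, that is,
\[
 \tilde Q\bigl(\lambda_r(2\Sigma-\lambda_r),\Sigma\bigr)=0\qquad\text{for all }\Sigma\text{ and }1\le r\le n.
\]
For all but finitely many $\Sigma$, this gives $n>s$ distinct zeros of $\tilde Q(\cdot,\Sigma)$. Therefore $\tilde Q=0$, and the combination is trivial.
\end{proof}

\subsection{Two quadratics with matching moments}

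\begin{lemma}\label{lem:twin}
Let $2\le n\le m$, $0\le\delta\le c$ and $0<\Delta\le c$. There is a diagonal quadratic $f_{b^\Delta}$ with $\|b^\Delta-\bar b\|\le C\Delta$ whose moments \eqref{eq:nu} agree with those of $f_{\bar b}$ for $j\le2n-2$, and
\[
 \max_r|b^\Delta_{r1}-\bar b_{r1}|\ge c\Delta.
\]
\end{lemma}

\begin{proof}
Let $w_r$ be the squared gradient components. At $\delta=0$, the Jacobian of the map $(\lambda,w)\mapsto(\nu_0,\dots,\nu_{2n-1})$ is a confluent Vandermonde matrix with nonzero column scalings. It is invertible. Uniformly in small $\delta$, we can therefore increase $\nu_{2n-1}$ by $\Delta$ and keep the lower moments fixed, by an $O(\Delta)$ change of $(\lambda,w)$.

Let $\gamma$ be the largest change of an eigenvalue. The fixed moments $\nu_0,\dots,\nu_{n-1}$ determine $w$ from $\lambda$ through a uniformly invertible linear system. So $w$ changes by $O(\gamma)$, and then so does $\nu_{2n-1}$. Hence $\Delta\le C\gamma$.
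\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:pencil}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $e_j=\max\{0,j-m-s\}$ and $\tilde\nu_j=\delta^{2e_j}\nu_j$. Note that $e_{2n-1}=d$. Express \eqref{eq:normal} in terms of the $\tilde\nu_j$. The term with index $r$ then carries the factor $\delta^{2a}$, where
\begin{equation}\label{eq:exponent}
 a=r-e_{2l+i+2r}=\min\{r,\ (m-l-i-r)+(s-l)\}\ge0.
\end{equation}
All coefficients are thus polynomials in $\delta$. Moreover, $a=0$ only if $r=0$, or if $l=s$ and $r=m-l-i$.

\medskip
\noindent\textit{Upper bound.}
For each $0\le j\le2m$, select the equation with
\[
 (l,i)=\begin{cases}(0,j),&j<m,\\ (j-m,\,2m-j),&m\le j\le m+s,\\ (s,\,2m-j),&j>m+s.\end{cases}
\]
At $\delta=0$, the sum in the selected equation equals $\tilde\nu_j$ in the first two cases, because $s\ge1$. In the third case it equals $\tilde\nu_j+\tilde\nu_{2m+2s-j}$, and $2m+2s-j<j$. The matrix of this square system is therefore unit triangular at $\delta=0$, and its inverse is bounded for small $\delta$. Solving it with the remainders omitted gives estimates $\hat\nu_j$, linear in the band, with
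\begin{equation}\label{eq:moments}
 |\hat\nu_j-\nu_j|\le C\eps\delta^{-2e_j}.
\end{equation}

The $\nu_j$ are the moments of a positive measure with atoms $\lambda_r/(1-\delta\lambda_r)$. These atoms are the eigenvalues $\omega$ of the $n\times n$ symmetric pencil $[\nu_{i+j+1}-\omega\nu_{i+j}]$. The matrix $[\nu_{i+j}]$ is uniformly positive definite on the class. If $\eps\alpha^{-2d}\le c$, then \eqref{eq:moments} shows that using $\hat\nu_j$ moves these eigenvalues by $O(\eps\alpha^{-2d})$. The map $\omega\mapsto\omega/(1+\delta\omega)$ gives the required estimates. If $\eps\alpha^{-2d}>c$, any fixed points of the intervals $I_i$ have error $O(1)$, which suffices.

\medskip
\noindent\textit{Lower bound for $d\ge1$.}
Here $s\le2n-2-m<n$. Let $\Delta=c'\min\{1,\eps\alpha^{-2d}\}$ with a small constant $c'$, and take $b^\Delta$ from Lemma~\ref{lem:twin}. The scaled moments $\tilde\nu_j$ of the two quadratics agree for $j\le2n-2$. For $j\ge2n-1$ they differ by $O(\Delta\delta^{2d})$. By \eqref{eq:exponent},
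\[
 \|Y(b^\Delta)-Y(\bar b)\|\le C\Delta\alpha^{2d}.
\]
Lemma~\ref{lem:realize} gives $b'$ with $Y(b')=Y(\bar b)$ and $\|b'-b^\Delta\|\le C\Delta\alpha^{2d}\le Cc'\eps$.

For small $c'$ we have $f_{b'}\in\cF_\eps$. By Lemma~\ref{lem:normal}, $f_{b'}$ and $f_{\bar b}$ have the same $s$-band. Some Hessian eigenvalue at the origin differs between them by at least $c\Delta-C\Delta\alpha^{2d}\ge c\Delta/2$. Every estimator errs by at least half of this amount on one of the two functions.

\medskip
\noindent\textit{Lower bound for $d=0$.}
On $f_{\bar b}$ the iterates satisfy $1+\lambda_rx_r^k/g_r^0=(1-\alpha\lambda_r)^k$. Their first two coordinates lie on the curve
\[
 1+\frac{\lambda_2x_2}{g_2^0}=\Bigl(1+\frac{\lambda_1x_1}{g_1^0}\Bigr)^{\log(1-\alpha\lambda_2)/\log(1-\alpha\lambda_1)}.
\]
Near the origin this is a graph over $x_1$, with derivatives up to order $m$ bounded uniformly in $\alpha$. The polynomial $\chi$ of degree at most $m$ with $\chi(x_1^k)=x_2^k$ for $0\le k\le m$ therefore has bounded coefficients.

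For small $c'$, the function $f_{\bar b}(x)+c'\eps(x_2-\chi(x_1))^2$ belongs to $\cF_\eps$. It generates the same vectors $g^0,\dots,g^m$ as $f_{\bar b}$. The trace of its Hessian at the origin is larger by at least $2c'\eps$. Hence $\mathcal E(\alpha,\eps)\ge c'\eps/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pencil}]
Both $\hat\nu_j$ and $\cL[\lambda^j(1-\delta\lambda)^{2m-j}]$ are linear in the $1$-band, and both equal $\nu_j$ for every quadratic. The $1$-bands of one-dimensional quadratics include the vectors $((1-\alpha\lambda)^k)_{k=0}^{2m}$, which span $\R^{2m+1}$. So the two quantities coincide for all data.

The polynomials $B_i(\lambda)=\lambda^i(1-\delta\lambda)^{n-1-i}$, $0\le i<n$, form a basis of the polynomials of degree less than $n$. With $\theta=\omega/(1+\delta\omega)$,
\[
 \hat\nu_{i+j+1}-\omega\hat\nu_{i+j}=(1+\delta\omega)\,\cL[(\lambda-\theta)\,qB_iB_j].
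\]
The roots of the stated pencil are therefore the estimates constructed in the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variable}}\label{app:variable}

\begin{proof}
Again $s<n$. Run the step-size rule on $f_{\bar b}$ and fix the resulting step-sizes $\alpha_k=\alpha\sigma_k$, where $\sigma_k\in[c_0,1]$. Apply Lemma~\ref{lem:twin} with $\delta=0$ and $\Delta=c'\min\{1,\eps\alpha^{-d}\}$. Let $A$ be the Hessian of $f_{b^\Delta}$, and let $g=(g^0,\dots,g^m)$ be its gradients for these step-sizes.

Write $\mathcal G(g)$ for the $s$-band of a list of vectors. The coefficient of $\lambda^j$ in $p_ip_k$ is $O(\alpha^j)$. So the band of $f_{\bar b}$ equals $\mathcal G(g)+w$ with $\|w\|\le C\Delta\alpha^{2n-1}$.

\medskip
\noindent\textit{A right inverse of the derivative.}
The vectors $A^ig^0$, $0\le i<n$, form a uniformly well-conditioned basis. Define a linear map $J$ from $\R^n$ to polynomials modulo $t^{s+1}$ by $J((\alpha A)^ig^0)=t^i$ for $i<n$. Then $\|J\|=O(\alpha^{-s})$. Since $n-s\ge1$,
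\[
 Jg^k=\prod_{j<k}(1-\sigma_jt)+O(\alpha)\pmod{t^{s+1}}.
\]
Take at most $s+1$ consecutive products in this formula. They are a common invertible factor times polynomials of distinct degrees at most $s$, so they are linearly independent. By compactness of the range of the $\sigma_j$, the corresponding vectors $Jg^k$ are uniformly independent for small $\alpha$.

For a symmetric matrix $\Gamma$ supported on the band, it follows that
\[
 \sum_{j\ge i}|\Gamma_{ij}|\le C\alpha^{-s}\Bigl\|\sum_j\Gamma_{ij}g^j\Bigr\|+C\sum_{j<i}|\Gamma_{ji}|.
\]
Induction on $i$ gives $\|\Gamma\|\le C\alpha^{-s}\max_i\|\sum_j\Gamma_{ij}g^j\|$. The adjoint of $D\mathcal G(g)$ is $\Gamma\mapsto(2\sum_j\Gamma_{ij}g^j)_i$. Hence $D\mathcal G(g)$ has a right inverse $K$ with $\|K\|\le C\alpha^{-s}$.

\medskip
\noindent\textit{Matching the band.}
The map $\mathcal G$ is quadratic, so $\mathcal G(g+e)=\mathcal G(g)+D\mathcal G(g)e+\mathcal G(e)$. The number $\|K\|^2\|w\|=O(\Delta\alpha^{2n-1-2s})$ is small. Thus $e\mapsto K(w-\mathcal G(e))$ is a contraction of the ball of radius $2\|K\|\|w\|$. Its fixed point gives $\hat g=g+e$ with the same band as $f_{\bar b}$, and
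\[
 \|e\|\le C\Delta\alpha^{2n-1-s}=C\Delta\alpha^{m+d}.
\]

\medskip
\noindent\textit{Constructing the function.}
Put $\hat x^k=-\sum_{j<k}\alpha_j\hat g^j$. The discrepancies $\hat g^k-\nabla f_{b^\Delta}(\hat x^k)$ are $O(\Delta\alpha^{m+d})$. In each coordinate, the $m+1$ points $\hat x^k$ have size $O(\alpha)$ and mutual distances at least $c\alpha$. Interpolate the discrepancies coordinate by coordinate with polynomials of degree at most $m$. Their coefficients are $O(\Delta\alpha^d)$. This gives $b'$ with $\|b'-b^\Delta\|\le C\Delta\alpha^d$ and $\nabla f_{b'}(\hat x^k)=\hat g^k$.

For small $c'$ we have $f_{b'}\in\cF_\eps$. By induction on $k$, the rule sees the same data and chooses the same step-sizes on $f_{b'}$ as on $f_{\bar b}$. Some eigenvalue differs by at least $c\Delta-C\Delta\alpha^d\ge c\Delta/2$, which proves the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:ghost}}\label{app:ghost}

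\begin{proof}[Proof of Proposition~\ref{prop:split}]
Continue the iteration up to index $2m+2$. Let $G_\alpha$ be the vector polynomial of degree at most $2m+2$ with $G_\alpha(k\alpha)=g^k$ at these indices. Its Newton coefficients are $(-1)^jy_j/j!$, with $y_j$ as in \eqref{eq:y}. By \eqref{eq:T},
\[
 y_j\to(T_0^j\nabla f)(x^0)=(-1)^jg^{(j)}(0).
\]
Hence $G_\alpha$ converges coefficientwise to the Taylor polynomial $G_0$ of $g(t)$ of degree $2m+2$.

With $\delta=\alpha/2$, define polynomials $\Phi_\alpha$ and $\Psi_\alpha$ by
\[
 \Phi_\alpha+\alpha^2\Psi_\alpha=\|G_\alpha(t)\|^2,\qquad
 \Phi_\alpha-\alpha^2\Psi_\alpha=G_\alpha(t-\delta)^\top G_\alpha(t+\delta).
\]
Then \eqref{eq:L} reads
\[
 \cL[(1-\alpha\lambda)^k]=\Phi_\alpha(k\delta)+(-1)^k\alpha^2\Psi_\alpha(k\delta),\qquad 0\le k\le2m.
\]
Set $\cL_+[(1-\alpha\lambda)^k]=\Phi_\alpha(k\delta)$ and $\cL_-[(1-\alpha\lambda)^k]=\Psi_\alpha(k\delta)$. The substitution $\lambda\mapsto2/\alpha-\lambda$ changes the sign of $1-\alpha\lambda$, so \eqref{eq:split} holds.

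Taylor expansion in $\delta$ gives the coefficientwise limits
\[
 \Phi_\alpha\to\|G_0\|^2,\qquad \Psi_\alpha\to\tfrac18\bigl(\|G_0'\|^2-G_0^\top G_0''\bigr).
\]
Along the flow, $g'=-\nabla^2f\,g$ and $g''=(\nabla^2f)^2g+D^3f[g,g]$. Therefore $\frac18(\|g'\|^2-g^\top g'')=\Psi$. The two limits thus have the same derivatives at zero as $\Phi$ and $\Psi$, up to order $2m$.

Finally, $\cL_+[\lambda^j]$ is $(-2\delta)^{-j}$ times the $j$-th forward difference of $\Phi_\alpha$ at zero with spacing $\delta$. It tends to $\phi_j$. The same argument applies to $\cL_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ghost}]
Let $\mathcal V$ denote the Vandermonde determinant. We use Heine's identity~\cite[Section 2.2]{szego} in the form
\[
 \det\bigl[\cL[w\lambda^{i+j}]\bigr]_{i,j=0}^{m-1}
 =\frac1{m!}\cL^{\otimes m}\Bigl[\mathcal V(\lambda_1,\dots,\lambda_m)^2\prod_iw(\lambda_i)\Bigr].
\]
It follows by expanding the two Vandermonde factors, so it holds for every linear functional. Take $w=\theta-\lambda$ and insert \eqref{eq:split}. The polynomial $\Pi(\theta)=\det(\theta H_0-H_1)$ becomes the sum over $a+b=m$ of
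\[
 \frac{\alpha^{2b}}{a!\,b!}(\cL_+^{\otimes a}\otimes\cL_-^{\otimes b})
 \Bigl[\mathcal V(\lambda)^2\mathcal V(\mu)^2\prod_{i,j}\Bigl(\frac2\alpha-\lambda_i-\mu_j\Bigr)^2
 \prod_i(\theta-\lambda_i)\prod_j\Bigl(\theta-\frac2\alpha+\mu_j\Bigr)\Bigr].
\]
All limits below are coefficientwise.

As a polynomial in $\theta$, this term equals
\[
 \alpha^{b-2ab}\bigl(4^{ab}(-2)^b\mathcal D_b(\psi)\pi_a(\theta)+o(1)\bigr).
\]
When $b$ increases by one, the exponent changes by $4b+3-2m$. Its unique minimum is at $b=r$, $a=p$. A scalar multiple of $\Pi$ therefore converges to $\pi_p$, which has degree exactly $p$. This proves regularity and the first part.

Next put $\theta=\omega/\alpha$. As a polynomial in $\omega$, the same term equals
\[
 \alpha^{2b-2ab-m}\bigl(4^{ab}\mathcal D_a(\phi)\mathcal D_b(\psi)\,\omega^a(\omega-2)^b+o(1)\bigr).
\]
Now the exponent changes by $4b+4-2m$. For odd $m$ its unique minimum is at $b=r$, and a multiple of $\Pi(\omega/\alpha)$ tends to $\omega^p(\omega-2)^r$. For even $m$ the minimum is attained at $b=r-1$ and $b=r$, and a multiple tends to
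\begin{equation}\label{eq:even}
 \omega^r(\omega-2)^{r-1}\bigl[4\mathcal D_r(\phi)\mathcal D_r(\psi)(\omega-2)+\mathcal D_{r+1}(\phi)\mathcal D_{r-1}(\psi)\,\omega\bigr].
\end{equation}
In both cases the limit has a zero of order exactly $p$ at $0$, and a zero of order at least $\lfloor(m-1)/2\rfloor$ at $2$. This proves the second part.

For the third part, apply Heine's identity with $w=1$ to the leading principal minor of $H_0$ of order $m'\le m$. By the preceding exponent calculation, its dominant terms are positive multiples of $\mathcal D_a(\phi)\mathcal D_b(\psi)$ with $a\le r+1$ and $b\le r$. They are positive, so $H_0\succ0$ for small $\alpha$ and all nodes are real. The root of the bracket in \eqref{eq:even} lies in $(0,2)$. Hence $\alpha\theta$ has a positive limit for each divergent node.
\end{proof}

\section{Proof for Section~\ref{sec:stall}}\label{app:stall}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
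All constants in this proof are absolute, and $\zeta$ is small relative to them. We treat both assertions together by allowing $\alpha_{\min}=0$, and we consider only indices with $k\alpha_{\min}\le1/10$.

Put $F(u)=4u+\sin u$, so that $\nabla f=(F(u),3v)^\top$. The first two step-sizes are $1/5+O(\zeta)$. Consequently,
\[
 u^1=\frac{2\pi}5+O(\zeta),\qquad
 u^2=\frac15\Bigl(\frac{2\pi}5-\sin\frac{2\pi}5\Bigr)+O(\zeta)>0.06.
\]
We prove by induction over the phases that
\begin{equation}\label{eq:inv}
 u^0>u^1>\dots>u^k\ge\tfrac1{40},\qquad 0<\alpha_j\le\tfrac14\quad(j<k).
\end{equation}
This implies $0<|v^k|<\zeta$ and $\|g^k\|\ge F(1/40)>1/10$. It also implies that the line search accepts every step. Indeed, the gradient is $5$-Lipschitz, so a step-size $\alpha\le1/4$ decreases $f$ by at least $\frac38\alpha\|g\|^2$.

\medskip
\noindent\textit{The reduced model.}
Suppose that \eqref{eq:inv} holds at a refresh index $k$, and write $\alpha=\alpha_{k-2}$. Let $S$ be the secant slope of $F$ between $u^{k-2}$ and $u^{k-1}$, and let $S'$ be the slope between $u^{k-1}$ and $u^k$. Both lie in $(3,5]$. Moreover,
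\[
 \mu:=1-\alpha S=F(u^{k-1})/F(u^{k-2})\in[c,1].
\]
We claim that $S'-S\ge c\alpha$. For $k=2$, the limits of $S$ and $S'$ as $\zeta\to0$ lie strictly below and strictly above $4$, respectively. For $k\ge3$, the mean value theorem for divided differences gives
\[
 S'-S=\tfrac12(u^{k-2}-u^k)\sin\xi\qquad\text{for some }\xi\in[1/40,u^1].
\]
Since $u^{k-2}-u^k\ge\alpha/10$, the claim follows.

The data \eqref{eq:L} are sums over coordinates. Hence $\cM=\cL/h_0$ has the form
\[
 \cM[q]=(1-w)\cM_1[q]+w\,q(3),\qquad 0<w\le C\zeta^2,
\]
where, for $\deg q\le2$,
\[
 \cM_1[q]=q(S),\qquad \cM_1[(1-\alpha\lambda)^2q]=\mu^2q(S').
\]
Put $X=\lambda-S$, so that $1-\alpha\lambda=\mu-\alpha X$ and $\cM_1[X]=\cM_1[X^2]=0$. Taking $q=X$ and $q=X^2$ in the second identity gives
\begin{equation}\label{eq:skew}
 \cM_1[X^3]=Z:=\frac{\mu^2(S'-S)}{\alpha^2},\qquad
 \cM_1[X^4]=Z\Bigl(S'-S+\frac{2\mu}\alpha\Bigr).
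\end{equation}
In particular $\alpha^2Z\le2$, and $\alpha Z\ge c_1$ for an absolute constant $c_1>0$.

\medskip
\noindent\textit{The larger node has the larger score.}
The mean and variance of $\cM$ are
\[
 a=S-w(S-3),\qquad \beta^2=w(1-w)(S-3)^2\in(0,C\zeta^2].
\]
Thus $H_0\succ0$. The third central moment is at least $(1-w)Z-8w\ge Z/2$. Define $\Gamma>0$ by $\Gamma-\beta^2/\Gamma=\cM[(\lambda-a)^3]/\beta^2$. The two-point measure with these first moments has
\[
 \theta_1=a-\frac{\beta^2}\Gamma,\qquad \theta_2=a+\Gamma,\qquad
 \frac{t_2}{t_1}=\frac{\beta^2}{\Gamma^2},\qquad\text{where }\ \Gamma\ge\frac{c_1}{2\alpha\beta^2}.
\]
It follows that $S-C\zeta^2\le\theta_1\le S$ and $\mu\le1-\alpha\theta_1\le1$. Node 2 is admissible because $\theta_2>a$. Furthermore,
\begin{equation}\label{eq:score}
 \frac1{\theta_2}\le C\zeta^2\alpha,\qquad
 \sqrt{\frac{\eta_2}{\eta_1}}\ge\frac{\beta(\alpha\Gamma-1)}5\ge\frac15\Bigl(\frac{c_1}{2\beta}-\beta\Bigr)>1.
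\end{equation}

\medskip
\noindent\textit{The smaller node is not in the continuation set.}
Both long nodes are positive, so $H_1\succ0$. The short nodes are then real, and $\theta_1'$ is the minimum of $\cM[\lambda^2q^2]/\cM[\lambda q^2]$ over nonzero $q$ of degree at most one. Take $q=1-\alpha X/2$. By \eqref{eq:skew},
\[
 \cM_1[\lambda q^2]=S+\frac{\alpha^2Z}4\le6,\qquad
 \cM_1[X\lambda q^2]=\frac{\alpha Z}4(\alpha S'+2\mu-4)\le-\frac{3c_1}{16}.
\]
At $\lambda=3$ we have $0\le\lambda q^2\le6$ and $X<0$. Therefore
\[
 \theta_1'-S\le\frac{\cM[X\lambda q^2]}{\cM[\lambda q^2]}\le-\frac{c_1}{40},
\]
and so $\rho_1\ge c_1/250$. Also $t_1\ge h_0/2$, which gives $\hat t_1\ge F(u^{k-1})^2/2\ge1/200$. Since $\tau_1<\zeta^2$, condition \eqref{eq:cont} fails for node 1. Together with \eqref{eq:score}, this shows that node 2 is selected whether or not the continuation set is empty.

\medskip
\noindent\textit{Summation of the step-sizes.}
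Let $\sigma_j$ be the step-size of phase $j\ge1$, and let $\sigma_{-1}=\sigma_0$ be the initial step-size. The step-size $\alpha_{k-2}$ belongs to one of the two preceding phases. With $\varrho=C\zeta^2$, inequality \eqref{eq:score} gives
\[
 \sigma_j\le\max\{\alpha_{\min},\varrho\sigma_{j-1},\varrho\sigma_{j-2}\},
 \qquad\text{and hence}\qquad
 \sigma_j\le\max\{\alpha_{\min},\varrho^{\lceil j/2\rceil}\}.
\]
Each phase has at most three steps. Let $N$ be any index up to the end of the new phase with $N\alpha_{\min}\le1/10$. Then
\[
 \sum_{j=2}^{N-1}\alpha_j\le N\alpha_{\min}+\frac{6\varrho}{1-\varrho}\le0.11.
\]
Since $0<F(u)\le5u$ for $u>0$, the sequence $u^j$ keeps decreasing, and
\[
 u^N\ge u^2\Bigl(1-5\sum_{j=2}^{N-1}\alpha_j\Bigr)\ge0.06\cdot0.45>\frac1{40}.
\]
This closes the induction. If $\alpha_{\min}=0$, these bounds hold for all $N$. The step-sizes are then summable and the gradients are bounded, so the iterates converge.
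\end{proof}

\end{document}
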